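# Estimation of the law of a Lévy process from one, two or three observation distances

Claude

*Autonomous unpublished manuscript*

## Abstract

An arbitrary real Lévy process is observed $n$ times at each of $d$ distances with fixed ratios, the largest distance being $\Delta$. We estimate its distribution function at time $t$ in the uniform norm. For the least favourable $t\in[10\Delta,R\Delta]$, with $R\ge 11$ fixed, the minimax rate over all Lévy processes is $(\log n)^{-1/2}$ for one distance, $n^{-1/4}$ for the best choice of two, and $n^{-1/2}$ for a suitable choice of three. For one distance we find the order of the risk simultaneously in $n$, $\Delta$ and $t\in[2\Delta,n\Delta]$.

## 1 Introduction

The law of a single increment $X_\Delta$ of a Lévy process determines the law of $X_t$ for every $t$. If $t$ is a multiple of $\Delta$, an empirical distribution function estimates this law at the parametric rate, whatever the process. We ask what can be achieved in the same generality at other times, and how many different observation distances are needed to recover the parametric rate.

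Neumann and Reiß [10] estimate the Lévy–Khinchine characteristics by fitting an infinitely divisible law to the empirical characteristic function. Kappus and Reiß [9] make this method uniform in the observation distance. Their rates require moments and depend on the decay of the characteristic function. Uniform-norm results for the jump measure are known for slowly decaying characteristic functions [11] and for compound Poisson processes [3]. The density of the observed increment itself is estimated in [5]. Closest to our question is Kappus [8, Section 4], who estimates the density of $X_1$ from irregular observations. Her upper rates assume moments, two-sided bounds on the characteristic function and bounds on derivatives of its exponent.

Here the process is unrestricted, and we obtain matching upper and lower bounds. They are governed by the arithmetic of the design. The data reveal the phase of the characteristic function modulo $2\pi$, and the number of complete turns can be lost where the modulus is small. One distance then gives only a logarithmic rate. Two well chosen distances give $n^{-1/4}$, and no pair does better. Three can give $n^{-1/2}$. The use of irregular sampling against aliasing is classical in spectral analysis [13], but these rates appear to be new.

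Section 2 describes the model and the estimator. Section 3 states and discusses the results, which are proved in Section 4.

## 2 Observation scheme and estimator

Fix ratios $1=\alpha_1\ge\dots\ge\alpha_d>0$. A real Lévy process $X$ is observed at times whose gaps run $n\ge2$ times through $\alpha_1\Delta,\dots,\alpha_d\Delta$. The total time is $T=n\Delta\sum_j\alpha_j$. Unless stated otherwise, constants $c,C>0$ depend only on the ratios and on $\kappa,\tau$ below.

Let $F$ be the law of $X_\Delta$ and $f=e^{\Psi_F}$ its characteristic function. The law $F^r$ of $X_{r\Delta}$ has characteristic function $f^r:=e^{r\Psi_F}$. For another infinitely divisible law $G$ we write $g=e^{\Psi_G}$. For a finite real signed measure $\mu$, let $\|\mu\|$ be the total variation norm and $\mathcal F\mu(u)=\int e^{iux}\mu(dx)$. Put

$$\|\mu\|_K:=\sup_x|\mu((-\infty,x])|,\qquad \langle h\rangle_U:=\frac1U\int_0^Uh(u)\,du,\qquad [\mu]:=\sup_{U>0}\langle|\mathcal F\mu|\rangle_U .$$

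We study the minimax risk

$$\mathcal R_n(t):=\inf_{\bar F}\sup_F\mathbb E_F\|\bar F-F^{t/\Delta}\|_K ,$$

where $\bar F$ ranges over all estimators and $F$ over all infinitely divisible laws.

Let $|x|_{\mathbb Z}$ be the distance from $x$ to the nearest integer. For $d\ge2$ our upper bound assumes that, for some $\kappa>0$ and $\tau\ge1/2$,

$$\max_j|k\alpha_j|_{\mathbb Z}\ge\kappa k^{-\tau}\qquad\text{for all integers }k\ge1. \tag{2.1}$$

This holds with $\tau=1$ for $(1,2^{-1/2})$ and with $\tau=1/2$ for $(1,2^{-1/3},2^{-2/3})$, see [12, Chapter II, §4].

As in [9, 10] we use a minimum-distance fit, though with a different criterion. Let $\hat\varphi_j$ be the empirical characteristic function of the $n$ increments of length $\alpha_j\Delta$. For $1\le m\le n$, let $\hat P_m$ be the empirical law of the sums over $\lfloor n/m\rfloor$ disjoint blocks of $m$ increments of length $\Delta$, and let $\hat P_0=\delta_0$. With $\eta:=n^{-1/(4\tau)}$ and $\rho_G:=\sum_j|\hat\varphi_j-g^{\alpha_j}|$, define

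$$\Gamma(G):=\|\hat P_1-G\|_K+\sup_U\langle\rho_G\rangle_U+\sup_U\frac{n^2\eta^2\langle|g|\rho_G^4\rangle_U}{(\langle|g|\rangle_U+\eta)^2}. \tag{2.2}$$

The last term is omitted for $d=1$. Choose an infinitely divisible $\hat G$ with $\Gamma(\hat G)\le\inf_G\Gamma(G)+1/n$. The infinitely divisible laws form a Polish space and $\Gamma$ is jointly Borel in $G$ and the data, so a universally measurable choice exists [2, Proposition 7.50].

Put $r_0=2$ for $d=1$ and $r_0=10$ for $d\ge2$. For $r=t/\Delta\in[r_0,n]$ write $r=m+s$ with $m\in\mathbb N_0$ and $s\in[r_0,r_0+1)$. The estimator is

$$\hat F_t:=\hat P_r\quad\text{if }r\in\mathbb N,\qquad \hat F_t:=\hat P_m*\hat G^s\quad\text{otherwise}.$$

## 3 Optimal rates

### 3.1 Averages of the empirical characteristic function

By averaging over frequencies we can do without the moment conditions and the logarithmic weight of [9, Theorem 3.1].

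**3.1 Theorem.** *Let $\hat\varphi$ be the empirical characteristic function of $n$ independent variables with common characteristic function $\varphi$. Let $w$ be a nonnegative characteristic function, and set $\langle w\rangle_0=1$. Then, with a universal constant $C$, for all $U_0\ge0$,*

$$\mathbb E\sup_{U>U_0}\langle w|\hat\varphi-\varphi|^4\rangle_U\le Cn^{-2}\langle w\rangle_{U_0}.$$

### 3.2 Risk bounds

**3.2 Theorem.** *Let $r_0\Delta\le t\le n\Delta$. The following bounds hold for every Lévy process.*

*a) If $d=1$, then*

$$\mathbb E\|\hat F_t-F^{t/\Delta}\|_K\le C\left(\sqrt{\frac tT}+1_{\{t\notin\Delta\mathbb N\}}\sqrt{\frac{\Delta}{t\log n}}\right). \tag{3.1}$$

*If $F$ is symmetric and the fit is restricted to symmetric laws, the second term can be dropped.*

*b) If $d\ge2$ and (2.1) holds, then*

$$\mathbb E\|\hat F_t-F^{t/\Delta}\|_K\le C\left(\sqrt{t/T}+n^{-1/(4\tau)}\right).$$

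**3.3 Theorem (Minimax lower bounds).** *Let $\Delta\le t\le n\Delta$.*

*a) For every design, $\mathcal R_n(t)\ge c\sqrt{t/T}$.*

*b) If $d=1$ and $t\notin\Delta\mathbb N$, then $\mathcal R_n(t)\ge c\sqrt{\Delta/(t\log n)}$.*

*c) For every design there is $c_0>0$ with the following property. If an integer $k\ge1$ satisfies $\max_j|k\alpha_j|_{\mathbb Z}\le c_0n^{-1/2}$ and $|kt/\Delta|_{\mathbb Z}\ge1/4$, and if $t\le R\Delta$, then*

$$\mathcal R_n(t)\ge c_R\,(k+\log n)^{-1/2},$$

*where $c_R>0$ depends only on $R$ and the ratios.*

Thus (3.1) is the exact order of the minimax risk for $d=1$. Under (2.1) with $\tau=1/2$, the exact order is $\sqrt{t/T}$ for all $t\in[10\Delta,n\Delta]$. For $d=2$, Dirichlet's approximation theorem gives $k\le C\sqrt n$ with $|k\alpha_2|_{\mathbb Z}\le c_0n^{-1/2}$, and $|kt/\Delta|_{\mathbb Z}\ge1/4$ holds on half of every interval of length $\Delta$. This proves the following comparison.

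**3.4 Corollary.** *Fix $R\ge11$ and put $\bar{\mathcal R}_n:=\sup_{10\Delta\le t\le R\Delta}\mathcal R_n(t)$. As $n\to\infty$, uniformly in $\Delta$:*

*a) For $d=1$, $\bar{\mathcal R}_n\asymp(\log n)^{-1/2}$.*

*b) For $d=2$ and every $\alpha_2$, $\bar{\mathcal R}_n\gtrsim n^{-1/4}$. This order is attained under (2.1) with $\tau=1$, for instance by $\alpha_2=2^{-1/2}$.*

*c) For $d=3$ and the ratios $(1,2^{-1/3},2^{-2/3})$, $\bar{\mathcal R}_n\asymp n^{-1/2}$.*

### 3.3 Discussion

For equidistant observations and a fixed $t\ge 2\Delta$ off the grid, the rate $T^{-1/2}$ is attainable exactly when $n\Delta^2=O(\log n)$. This resembles the condition in [9, Theorem 3.2] for Gaussian decay and test functions of smoothness one. The cause is different, however. Symmetric processes have no logarithmic term here, however fast their characteristic function decays. The loss comes from the phase.

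For two distances, let $\tau_0$ be the infimum of the exponents for which (2.1) holds, with $\inf\emptyset=\infty$. Then

$$\liminf_{n\to\infty}\frac{\log(1/\bar{\mathcal R}_n)}{\log n}=\frac1{4\tau_0}.$$

One inequality is Theorem 3.2 b). For the other, fix $1/2\le\tau<\tau_0$ and apply Theorem 3.3 c) with $n=\lfloor c_0^2k^{2\tau}\rfloor$ to the infinitely many $k$ with $|k\alpha_2|_{\mathbb Z}\le k^{-\tau}$. So a polynomial rate holds if and only if $\alpha_2$ is neither rational nor a Liouville number.

These are worst-case statements, and the least favourable processes vary with $n$. We have not optimised $r_0$, and for two distances sharpness is claimed only for bounded $t/\Delta$. We do not address the computation of $\hat G$.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

The Fejér density $p_U(u)=U(1-\cos(u/U))/(\pi u^2)$ is at least $c/U$ on $[0,U]$ and has characteristic function $(1-U|x|)_+$. If $Y$ has characteristic function $w$, then

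$$H_U(x):=\int e^{iux}w(u)p_U(u)\,du=\mathbb E(1-U|x+Y|)_+$$

decreases in $U$, and $0\le H_U\le H_U(0)$. Moreover $c\langle w\rangle_U\le H_U(0)\le C\langle w\rangle_U$, where the second bound follows from $(1-|z|)_+\le C\int_{-1}^1(1-|v|)e^{ivz}dv$. In particular,

$$\langle w\rangle_V\le C\langle w\rangle_U\qquad(V\ge U). \tag{4.1}$$

Let $Z_1,\dots,Z_n$ be the observations, $P$ their law and $\xi_i=\delta_{Z_i}-P$. We use the maximal inequality for degenerate $U$-processes ([14]; see also [4, Chapter 5]) in the following form. Let $\mathcal H$ be a countable class of measurable functions $\mathbb R^l\to[0,B]$. Suppose that for all probability measures $\Pi$ and all $v\in(0,1]$ it is covered by at most $2v^{-2}$ balls of radius $vB$ in $L^2(\Pi)$. Then

$$\mathbb E\sup_{H\in\mathcal H}\Big|\sum_{i_1,\dots,i_l\text{ distinct}}\int H\,d\xi_{i_1}\cdots d\xi_{i_l}\Big|\le C_lBn^{l/2}. \tag{4.2}$$

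A totally ordered class satisfies the covering condition, because $(H'-H)^2\le B(H'-H)$ for $H\le H'$.

Now take rational $U>U_0$ and $B=C\langle w\rangle_{U_0}$. We have

$$\langle w|\hat\varphi-\varphi|^4\rangle_U\le \frac C{n^4}\sum_{i_1,\dots,i_4}\int H_U(x_1-x_2+x_3-x_4)\,\xi_{i_1}(dx_1)\cdots\xi_{i_4}(dx_4).$$

Group the terms by the pattern of coincidences among the indices. Suppose that $l$ indices occur exactly once. There are at most $n^{(4-l)/2}$ choices for the repeated indices. Fix one, condition on the corresponding observations, and expand their factors $\xi_i$ into $\delta_{Z_i}$ and $-P$. This leaves at most 16 sums of the form (4.2) in the remaining observations, each with kernels that are monotone in $U$ and take values in $[0,B]$. For $l=0$ the bound is trivial. Each pattern therefore contributes at most $CBn^{-4}n^{(4-l)/2}n^{l/2}=CBn^{-2}$ to the expected supremum. $\square$

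### 4.2 Proof of Theorem 3.2

We first pass from frequency averages to the uniform norm, with no loss from the number of scales involved. Moment-free uniform bounds for convolutions are the subject of [1]. The argument below is different and uses a reproducing formula of Calderón type.

**4.1 Lemma.** *Every finite real signed measure satisfies $\|\mu*\mu\|_K\le C\|\mu\|\,[\mu]$.*

*Proof.* Let $\mu\ne0$ and $\beta=[\mu]\in(0,\|\mu\|]$. Letting $U\to0$ gives $|\mu(\mathbb R)|\le\beta$, and Fourier inversion gives $|\mu(\{x\})|\le\beta$. If $\psi\in C^2$ is supported in an interval of length $\ell$, then $|\mathcal F\psi(u)|\le\ell^3\|\psi''\|_\infty(1\wedge(\ell u)^{-2})$. Parseval's identity and summation over dyadic frequency ranges yield

$$|\mu(\psi)|\le C\beta\ell^2\|\psi''\|_\infty,\qquad\text{where }\mu(\psi):=\textstyle\int\psi\,d\mu. \tag{4.3}$$

Partition $\mathbb R$ into $N\le C\|\mu\|/\beta$ intervals of $|\mu|$-mass at most $\beta$, allowing single points. Move the mass of each interval to one of its points, and call the result $\mu_0$. Then $\|\mu-\mu_0\|_K\le\beta$. Hence $\|\mu*\mu-\mu_0*\mu_0\|_K\le2\beta\|\mu\|$, and by partial integration $\mu_0$ also satisfies (4.3).

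Let $\mu_1$ be the image of $\mu_0$ under $y\mapsto v-y$. By right continuity it suffices to consider $v$ for which the two supports are disjoint. Then

$$\mu_0*\mu_0((-\infty,v])=\tfrac12\mu(\mathbb R)^2-I,\qquad I:=\tfrac12\iint\operatorname{sign}(x-y)\,\mu_0(dx)\mu_1(dy).$$

Take a smooth even probability density $\psi$ supported in $[-1,1]$ and put $\psi_{z,h}=\psi((\cdot-z)/h)$. Integrating first in $z$ gives

$$\int_0^\infty\!\!\int(x-y)\psi_{z,h}(x)\psi_{z,h}(y)\frac{dz\,dh}{h^3}=\int_0^\infty(x-y)\,\psi*\psi\Big(\frac{x-y}h\Big)\frac{dh}{h^2}=\frac{\operatorname{sign}(x-y)}2 .$$

So $I=\iint J(z,h)h^{-3}dz\,dh$, where for any $x_0$, with $\tilde\psi=(\cdot-x_0)\psi_{z,h}$,

$$J(z,h)=\mu_0(\tilde\psi)\mu_1(\psi_{z,h})-\mu_0(\psi_{z,h})\mu_1(\tilde\psi).$$

Let $S$ be the union of the two supports. If $S\cap[z-h,z+h]$ has fewer than two points, then $J=0$. Otherwise choose $x_0$ in this set and let $\ell=\ell(z,h)\le2h$ be its diameter. Multiply $\tilde\psi$ by a smooth cutoff that equals one on $[x_0-\ell,x_0+\ell]$ and vanishes outside $[x_0-2\ell,x_0+2\ell]$. The values on $S$ do not change, and the product has second derivative at most $C/\ell$. Thus (4.3) gives $|\mu_i(\tilde\psi)|\le C\beta\ell$ and $|\mu_i(\psi_{z,h})|\le C\beta$, so that $|J|\le C\beta^2\ell$.

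Finally, $\ell(z,h)$ is the total length of the gaps between consecutive points of $S$ that lie in $[z-h,z+h]$. A gap of length $y$ contributes at most $y\int_{y/2}^\infty2h^{-2}dh=4$ to $\iint\ell h^{-3}dz\,dh$. There are fewer than $2N$ gaps, whence $|I|\le CN\beta^2\le C\beta\|\mu\|$. $\square$

For two infinitely divisible laws $F,G$ we now write

$$D=\Psi_F-\Psi_G,\quad\theta=\operatorname{Im}D,\quad b=|f|\wedge|g|,\quad W=\{|\theta|>\pi\},\quad\varepsilon=\|F-G\|_K+[F-G].$$

The next lemma reduces the problem to the size of the winding set $W$.

**4.2 Lemma.** *For $m\ge0$ and $2\le s\le11$,*

$$\|F^m*(F^s-G^s)\|_K\le C\omega,\qquad\omega:=\varepsilon+\sup_U\langle|f|^{m/2}b^{s/2}1_W\rangle_U .$$

*Proof.* Fix $x$ and put $\Phi(p)=F^{m+s-p}*G^p((-\infty,x])$. For $p,q\in[0,s]$,

$$\Phi(p)-2\Phi\big(\tfrac{p+q}2\big)+\Phi(q)=\mu*\mu((-\infty,x]),\qquad \mu=F^{\frac{m+s-p}2}*G^{\frac p2}-F^{\frac{m+s-q}2}*G^{\frac q2}.$$

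Let $a=|f|\vee|g|$. We have $|1-e^z|\ge c(1\wedge|z|)$ when $\operatorname{Re}z\le0$ and $|\operatorname{Im}z|\le\pi$. Outside $W$, therefore,

$$|\mathcal F\mu|\le Ca^{s/2}(1\wedge|D|)\le C|f-g|.$$

On $W$ we use $|\mathcal F\mu|\le2|f|^{m/2}a^{s/2}\le2|f|^{m/2}b^{s/2}+s|f-g|$. By Lemma 4.1, all second differences of $\Phi$ are bounded by $C\omega$.

We conclude by a stability argument of Hyers–Ulam type [7]. Subtract from $\Phi$ its affine interpolant at $0$ and $s$, and call the result $\Xi$. Every $p\in[0,s]$ is the midpoint of an endpoint and another point of $[0,s]$. Hence $2\sup|\Xi|\le\sup|\Xi|+C\omega$, and $\sup|\Xi|\le C\omega$ because $\Xi$ is bounded. Evaluation at $p=1$ gives

$$|\Phi(s)-\Phi(0)|\le s|\Phi(1)-\Phi(0)|+C\omega\le s\varepsilon+C\omega.\qquad\square$$

If $F$ has Gaussian variance $\sigma^2$ and Lévy measure $\nu$, put $A_F(U)=\sigma^2U^2+\int(1\wedge U^2x^2)\nu(dx)$. This function is continuous, nondecreasing and zero at the origin. The first two of the following estimates are classical, compare [6].

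**4.3 Lemma.** *For $0<u\le U$ and $p>0$,*

$$-\operatorname{Re}\Psi_F(u)\le2A_F(U),\qquad\langle-\operatorname{Re}\Psi_F\rangle_U\ge cA_F(U), \tag{4.4}$$

$$\langle|f|^p\rangle_U\le C(pA_F(U))^{-1/2}, \tag{4.5}$$

$$\big|\operatorname{Im}\Psi_F(u)-\tfrac uU\operatorname{Im}\Psi_F(U)\big|\le2\sqrt{A_F(u)A_F(U)}. \tag{4.6}$$

*Proof.* We may assume $A_F(U)>0$. Then $-\operatorname{Re}\Psi_F/A_F(U)$ is a probability mixture of the functions $h_x(u)=(1-\cos ux)/(1\wedge U^2x^2)$, with $h_0(u)=u^2/(2U^2)$. These satisfy $h_x\le2$ on $[0,U]$, $\langle h_x\rangle_U\ge c$ and $\langle e^{-vh_x}\rangle_U\le Cv^{-1/2}$ for $v>0$. For the last bound, use $h_x(u)\ge cu^2/U^2$ if $U|x|\le1$ and periodicity otherwise. This gives (4.4) and, by Jensen's inequality, (4.5).

In (4.6) the linear terms cancel. It remains to integrate

$$|\sin ux-\tfrac uU\sin Ux|\le2(1\wedge u|x|)(1\wedge U|x|)$$

with respect to $\nu$ and to apply the Cauchy–Schwarz inequality. $\square$

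With one distance, we control $W$ by a Wiener–Hopf splitting of the large jumps.

**4.4 Lemma.** *If $L\ge1$ and $A_F(U)+A_G(U)\le L$, then $\langle1_W\rangle_U\le e^{CL}\varepsilon$.*

*Proof.* Rescale so that $U=1$. The letter $M$ denotes varying bounds of the form $e^{CL}$. Deleting all jumps beyond a level tending to infinity changes the laws by $o(1)$ in total variation and the exponents by $o(1)$ uniformly. By Fatou's lemma we may thus assume bounded jumps, so that the first moments used below exist.

*Step 1: factorisation.* Write $F=S_F*\exp(N_F)$, where $\exp$ is the convolution exponential and $N_F=\nu|_{\{|x|>1\}}-\nu(|x|>1)\delta_0$. Do the same for $G$. The laws $S_F,S_G$ have variance at most $L$. After a common shift and possibly an exchange of $F$ and $G$, their means are $x_0\ge0$ and $0$. Split $N_F-N_G=N_++N_-$ into its parts on $(0,\infty)$ and $(-\infty,0]$, and put

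$$P_1=S_F*\exp(N_+),\quad P_2=S_G*\exp(-N_-),\quad E=P_1-P_2=(F-G)*\exp(-N_G-N_-).$$

Then $\|P_i\|\le M$ and $\|E\|_K\le M\varepsilon$. Chebyshev's inequality gives

$$|P_1|((-\infty,x_0-x])+|P_2|([x,\infty))\le Mx^{-2}\qquad(x>0). \tag{4.7}$$

If $x_0>0$, splitting the line at $x_0/2$ yields $e^{-CL}\le P_2(\mathbb R)\le M\varepsilon+Mx_0^{-2}$. So either $\varepsilon\ge1/M$, in which case there is nothing to prove, or $x_0\le M$. Assume the latter.

Let $E_+,E_-$ be the parts of $E$ on $(0,\infty)$ and $(-\infty,0]$. The measure $P_0:=P_1-E_+=P_2+E_-$ equals $P_1$ on $(-\infty,0]$ and $P_2$ on $(0,\infty)$. By (4.7), $\int|y|\,|P_0|(dy)\le M$.

*Step 2: the logarithmic derivative.* Since $\mathcal FP_1/\mathcal FP_2=e^D$,

$$D'=\frac{(\mathcal FE_+)'}{\mathcal FP_1}+\frac{(\mathcal FE_-)'}{\mathcal FP_2}-\frac{(\mathcal FP_0)'\,\mathcal FE}{\mathcal FP_1\,\mathcal FP_2}.$$

Fix a real, smooth, even $\chi$ that equals one on $[-2,2]$ and is supported in $[-4,4]$. On $[-4,4]$ we have $|\mathcal FS_F|\ge e^{-8L}$, and the first three derivatives of the exponent of $S_F$ are bounded by $x_0+4L$. Hence $|\mathcal F^{-1}(\chi/\mathcal FS_F)(y)|\le M(1+|y|)^{-3}$, and likewise for $G$. The real, absolutely continuous measures

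$$V_1=\mathcal F^{-1}(\chi/\mathcal FS_F)*\exp(-N_+),\qquad V_2=\mathcal F^{-1}(\chi/\mathcal FS_G)*\exp(N_-)$$

satisfy $\mathcal FV_i=1/\mathcal FP_i$ on $[-2,2]$. Their second factors are one-sided, so

$$\int(1+y_-)|V_1|(dy)+\int(1+y_+)|V_2|(dy)\le M .$$

Write $y\mu$ for the measure $y\,\mu(dy)$, and define

$$\Theta=(yE_+)*V_1+(yE_-)*V_2-(yP_0)*E*V_1*V_2 .$$

Then $\mathcal F\Theta=-iD'$ on $[-2,2]$. Partial integration gives $|(yE_+)((-\infty,z])|\le M\varepsilon z_+$ and $|(yE_-)((z,\infty))|\le M\varepsilon z_-$. The last term of $\Theta$ has $\|\cdot\|_K$-norm at most $M\varepsilon$. With the one-sided moment bounds on $V_1,V_2$ we obtain

$$|\Theta(J)|\le M\varepsilon(1+z)\quad\text{for every interval }J\subset[-z,z]. \tag{4.8}$$

*Step 3: recovering the phase.* For $|u|\le2$ we have $\theta(u)=\int y^{-1}\sin(uy)\,\Theta(dy)$. With $\psi=\mathcal F^{-1}(\chi(2\,\cdot))$ it follows that

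$$\Lambda(x):=\frac1\pi\int\chi(2u)\theta(u)\sin(ux)\,du=\int h_x\,d\Theta,\qquad h_x(y):=\frac{\psi(y-x)-\psi(y+x)}y .$$

The numerator of $h_x$ is a Schwartz function vanishing at zero. Together with its first two derivatives, it is bounded in $L^1$ and $L^\infty$ uniformly in $x$. Treating $|y|\le1$ and $|y|>1$ separately gives $\int(1+|y|)|h_x'(y)|dy\le C$. So (4.8) and partial integration yield $\|\Lambda\|_\infty\le M\varepsilon$.

Also $\|\Lambda\|_{L^1}\le M$, because $D$ is the sum of $\mathcal F(N_F-N_G)$ and a function bounded by $M$ in $C^3([-2,2])$. Plancherel's identity now gives

$$\int_0^1\theta^2\le C\|\Lambda\|_\infty\|\Lambda\|_{L^1}\le M\varepsilon,$$

and Markov's inequality finishes the proof. $\square$

With several distances, a moderate number of turns is visible in the data. Once the number of turns becomes large, the characteristic function must be small on average.

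**4.5 Lemma.** *Assume (2.1) and put $\gamma=\Gamma(F)+\Gamma(G)$. For every realisation of the data,*

$$\sup_U\langle b^51_W\rangle_U\le C(\gamma+\eta).$$

*Proof.* Put $\rho=\sum_j|f^{\alpha_j}-g^{\alpha_j}|\le\rho_F+\rho_G$ and $Q(U)=\langle b\rangle_U\in(0,1]$. Since $\varepsilon\le\gamma$, both $\langle|f|\rangle_U$ and $\langle|g|\rangle_U$ are at most $Q(U)+\gamma$. From (2.2) and $n^{-2}=\eta^{8\tau}$ we get

$$\langle b\rho^4\rangle_U\le8\gamma\,\eta^{8\tau-2}(Q(U)+\gamma+\eta)^2. \tag{4.9}$$

On $W$ write $\theta=2\pi k+\vartheta$ with $|\vartheta|\le\pi$ and $k\in\mathbb Z$, so that $0<|k|\le|\theta|$. Then

$$4|k\alpha_j|_{\mathbb Z}\le|e^{i\alpha_j\theta}-1|+|\vartheta|\le|e^{i\alpha_j\theta}-1|+\tfrac\pi2|e^{i\theta}-1|.$$

Moreover $|f^{\alpha_j}-g^{\alpha_j}|\ge b|e^{i\alpha_j\theta}-1|$, as $\alpha_j\le1$. Thus (2.1) implies

$$b\le C|\theta|^\tau\rho\quad\text{on }W. \tag{4.10}$$

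By (4.5) with $p=1$, (4.6) and the monotonicity of $A_F$ and $A_G$,

$$\big|\theta(u)-\tfrac uU\theta(U)\big|\le\frac C{Q(U)\,(Q(u)\vee Q(U))}\qquad(0<u\le U). \tag{4.11}$$

Let $U_*=\inf\{U:\eta Q(U)|\theta(U)|\ge1\}\in(0,\infty]$, and consider first a finite $U\le U_*$. If $Q(U)\le\gamma+\eta$, the desired bound is immediate. Otherwise (4.11) gives $|\theta|\le C/(\eta Q(U))$ on $[0,U]$. By (4.9), (4.10) and $\tau\ge1/2$,

$$\langle b^51_W\rangle_U\le C(\eta Q(U))^{-4\tau}\langle b\rho^4\rangle_U\le C\gamma\big(\eta/Q(U)\big)^{4\tau-2}\le C\gamma .$$

Now suppose $U_*<\infty$, so that $|\theta(U_*)|=1/(\eta Q(U_*))$. For $u\in(0,U_*]\setminus W$, (4.11) shows

$$\frac u{U_*\eta Q(U_*)}\le\pi+\frac C{Q(u)Q(U_*)}\le\frac {C'}{Q(u)Q(U_*)} .$$

This says that $\int_0^ub=uQ(u)\le C'\eta U_*$. Taking the supremum over these $u$ gives $\langle b1_{W^c}\rangle_{U_*}\le C'\eta$. Together with the bound already proved at $U_*$,

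$$\langle|f|^5\rangle_{U_*}\le\langle b^5\rangle_{U_*}+5\gamma\le C(\gamma+\eta).$$

Since $F$ is infinitely divisible, $|f|^5$ is a characteristic function. By (4.1), $\langle|f|^5\rangle_U\le C(\gamma+\eta)$ for all $U>U_*$, which covers the remaining case. $\square$

*Proof of Theorem 3.2.* The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|\hat P_m-F^m\|_K\le C\sqrt{m/n}$. This settles integer $r$. For other $r$,

$$\mathbb E\|\hat F_t-F^r\|_K\le C\sqrt{r/n}+\mathbb E\|F^m*(F^s-\hat G^s)\|_K. \tag{4.12}$$

We apply the lemmas with $G=\hat G$, noting that $\varepsilon\le\Gamma(F)+\Gamma(\hat G)\le2\Gamma(F)+1/n$. By the Dvoretzky–Kiefer–Wolfowitz inequality and Theorem 3.1 with $w=1$, the first two terms of $\Gamma(F)$ have expectation at most $Cn^{-1/2}$.

a) For symmetric laws $W$ is empty, and Lemma 4.2 suffices. In general we claim that for all $L\ge1$ and $U>0$,

$$\langle|f|^{r/2}1_W\rangle_U\le C(rL)^{-1/2}+e^{C_1L}\varepsilon . \tag{4.13}$$

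If $A_F(U)+A_G(U)\le L$, this is Lemma 4.4. Otherwise choose $U_0<U$ at which the sum equals $L$. On $[0,U_0]$ we have $b\ge e^{-2L}$, hence $|\operatorname{Re}D|\le e^{2L}|f-g|$. Then (4.4) gives $L\le C(A_F(U_0)+e^{2L}\varepsilon)$. So either $A_F(U)\ge cL$, and (4.5) applies, or $e^{2L}\varepsilon\ge c$, and (4.13) is trivial.

Take $L=1+(\log n)/(8C_1)$. By Lemma 4.2, the last term of (4.12) is at most $C(r\log n)^{-1/2}+Cn^{-3/8}$. The proof is completed by

$$n^{-3/8}\le C(n\log n)^{-1/4}\le C\big(\sqrt{r/n}+(r\log n)^{-1/2}\big).$$

b) For $l\ge0$ let $I_l=\{U:2^l\eta\le\langle|f|\rangle_U+\eta<2^{l+1}\eta\}$. If $I_l$ is not empty, apply Theorem 3.1 to each $\hat\varphi_j$, with $w=|f|$ and $U_0=\inf I_l$. By continuity in $U$,

$$\mathbb E\sup_{U\in I_l}\langle|f|\rho_F^4\rangle_U\le Cn^{-2}2^l\eta .$$

The third term of $\Gamma(F)$ therefore has expectation at most $C\eta\sum_l2^{-l}$. As $n^{-1/2}\le\eta$, we obtain $\mathbb E\gamma\le C\eta$. Since $s\ge10$, Lemmas 4.2 and 4.5 bound the last term of (4.12) by $C\eta$. $\square$

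### 4.3 Proof of Theorem 3.3

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. By Le Cam's two-point bound,

$$n\sum_j\mathsf H^2(F^{\alpha_j},G^{\alpha_j})\le\tfrac14\quad\Longrightarrow\quad\mathcal R_n(r\Delta)\ge\tfrac14\|F^r-G^r\|_K. \tag{4.14}$$

Part a) follows with $F=N(0,1)$ and $G=N(cn^{-1/2},1)$.

For b) and c) we hide a drift behind integer jumps. Fix a smooth, odd, $2\pi$-periodic function $q$ with $q(u)=u$ for $|u|\le\pi/2$. Then $iq=\mathcal F\zeta$ for a real odd measure $\zeta$ on $\mathbb Z\setminus\{0\}$ with moments of all orders. For $\lambda\ge k$ and $\sigma\in\{0,1\}$ put $\nu=\frac\lambda2(\delta_1+\delta_{-1})+k|\zeta|$ and

$$\Psi_F(u)=-\frac{\sigma^2u^2}2+\int(\cos ux-1)\nu(dx),\qquad\Psi_G(u)=\Psi_F(u)+ik(u-q(u)).$$

The law $G$ has drift $k$ and Lévy measure $\nu-k\zeta\ge0$. The two exponents agree near zero, so both laws have mean zero and variance at most $C\lambda$.

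Write $k\alpha_j=l_j+\beta_j$ with $l_j\in\mathbb Z$ and $|\beta_j|=|k\alpha_j|_{\mathbb Z}\le k\alpha_j$. Let $G_j$ have exponent $\alpha_j\Psi_F(u)+i\beta_j(u-q(u))$. Its Lévy measure $\alpha_j\nu-\beta_j\zeta$ is again nonnegative. Removing the common factor $N(\beta_j,\alpha_j\sigma^2)$ from $G^{\alpha_j}$ and $G_j$ leaves two laws on $\mathbb Z$, whose characteristic functions differ by

$$h(u)=\exp\Big(\alpha_j\int(\cos ux-1)\nu(dx)-i\beta_jq(u)\Big)\big(e^{il_j(u-q(u))}-1\big).$$

This vanishes for $|u|\le\pi/2$, and $|h|+|h'|\le C\lambda e^{-\alpha_j\lambda}$ for $\pi/2\le|u|\le\pi$. The Cauchy–Schwarz inequality and Parseval's identity for the Fourier coefficients of $h$ give

$$\mathsf H^2(G^{\alpha_j},G_j)\le\|G^{\alpha_j}-G_j\|\le C\lambda e^{-\alpha_j\lambda}. \tag{4.15}$$

Choose $\lambda=k+C_2\log n$. For large $C_2$ the right-hand side is at most an arbitrarily small multiple of $1/n$.

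b) Take $k=1$ and $\sigma=0$. Then $G_1=F$, so (4.14) applies. The law $F^r$ lives on $\mathbb Z$ and, by Chebyshev's inequality, has an atom of mass at least $c(r\lambda)^{-1/2}$. For $r\notin\mathbb N$, the law $G^r$ lives on the disjoint set $r+\mathbb Z$. Hence $\|F^r-G^r\|_K\ge c(r\log n)^{-1/2}$.

c) Take $\sigma=1$. Comparing the Gaussian parts and the Poisson counts of each jump size separately,

$$\mathsf H^2(F^{\alpha_j},G_j)\le\frac{\beta_j^2}{4\alpha_j}+\sum_{x:\,\zeta(\{x\})\ne0}\frac{\beta_j^2\zeta(\{x\})^2}{\alpha_j\nu(\{x\})}\le C\beta_j^2\le\frac{Cc_0^2}n .$$

With (4.15), this verifies the premise of (4.14) for small $c_0$. On the other hand, if $|kr|_{\mathbb Z}\ge1/4$ and $r\le R$, then

$$|f^r(2\pi)-g^r(2\pi)|=e^{-2\pi^2r}|1-e^{2\pi ikr}|\ge e^{-2\pi^2R}.$$

Partial integration on $[-z,z]$ and Chebyshev's inequality outside bound the left-hand side by $C(1+z)\|F^r-G^r\|_K+CR\lambda z^{-2}$. Taking $z=C_R\sqrt\lambda$ with $C_R$ large gives $\|F^r-G^r\|_K\ge c_R\lambda^{-1/2}$. $\square$

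## References

[1] T. V. Arak and A. Yu. Zaitsev. Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.*, 174, 1988.

[2] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete Time Case.* Academic Press, 1978.

[3] A. J. Coca. Efficient nonparametric inference for discretely observed compound Poisson processes. *arXiv:1512.08472*.

[4] V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

[5] C. Duval, T. Jalal and E. Mariucci. Adaptive minimax estimation for discretely observed Lévy processes. *arXiv:2411.00253*.

[6] C. G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 9:290–308, 1968.

[7] D. H. Hyers and S. M. Ulam. Approximately convex functions. *Proc. Amer. Math. Soc.*, 3:821–828, 1952.

[8] J. Kappus. Nonparametric estimation for irregularly sampled Lévy processes. *arXiv:1511.05780*.

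[9] J. Kappus and M. Reiß. Estimation of the characteristics of a Lévy process observed at arbitrary frequency. *Stat. Neerl.*, 64:314–328, 2010.

[10] M. H. Neumann and M. Reiß. Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli*, 15:223–248, 2009.

[11] R. Nickl and M. Reiß. A Donsker theorem for Lévy measures. *J. Funct. Anal.*, 263:3306–3332, 2012.

[12] W. M. Schmidt. *Diophantine Approximation.* Lecture Notes in Mathematics 785, Springer, 1980.

[13] H. S. Shapiro and R. A. Silverman. Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.*, 8:225–248, 1960.

[14] R. P. Sherman. Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Ann. Statist.*, 22:439–459, 1994.
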